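\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\def\mbbr{\mathbb R}
\def\mcalk{\mathcal K}
\def\mcalw{\mathcal W}
\def\mcals{\mathcal S}
\def\mbf{\mathbf}
\def\rma{{\rm A}}
\def\rmd{{\rm D}}
\def\rmr{{\rm R}}
\def\spa{{\rm span}}
\def\ran{{\rm range}}
\def\nul{{\rm null}}
\def\wt{\widetilde}
\def\wh{\widehat}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the lifting theorem for GMRES on singular range-symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Fan, and Wang proved that, for an inconsistent range-symmetric linear system and in exact arithmetic, one correction along the final GMRES residual turns the final iterate into the least squares solution nearest to the initial guess. For the zero initial guess this is the pseudoinverse solution. Their proof starts from the theorem of Brown and Walker that GMRES reaches a least squares solution. We give a short argument that proves both results at once. The largest Krylov subspace contains a null vector of the matrix, and this vector splits the subspace into two orthogonal parts. GMRES removes one part from the residual, and the correction removes the other from the update. The known termination results for RSMAR, RRGMRES, and DGMRES on singular range-symmetric systems follow in a few more lines.
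\end{abstract}

\section{Introduction}

Let $\mbf A\in\mbbr^{n\times n}$ be singular and range-symmetric, that is, $\ran(\mbf A)=\ran(\mbf A^\top)$, and let $\mbf b\in\mbbr^n$. The linear system
\begin{equation}\label{lin}
\mbf A\mbf x=\mbf b
\end{equation}
has infinitely many least squares solutions. The one of smallest Euclidean norm is the pseudoinverse solution $\mbf A^\dag\mbf b$. Exact arithmetic is assumed in everything that follows.

Brown and Walker \cite[Theorem 2.4]{BW} showed that GMRES \cite{SS} finds a least squares solution of \eqref{lin} from every initial guess $\mbf x_0$. If $\mbf b\notin\ran(\mbf A)$, this solution can differ from $\mbf A^\dag\mbf b$ even when $\mbf x_0=\mbf 0$. For Hermitian matrices and $\mbf x_0=\mbf 0$, Liu, Milzarek, and Roosta \cite[Theorem 1]{LMR} recovered $\mbf A^\dag\mbf b$ by subtracting a multiple of the final residual from the final MINRES iterate. This step is called lifting, or minimum-norm refinement.

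Du, Fan, and Wang \cite[Theorem 3]{DFW} extended lifting to GMRES, range-symmetric $\mbf A$, and arbitrary $\mbf x_0$. If $\mbf b\notin\ran(\mbf A)$, the lifted vector is the orthogonal projection of $\mbf x_0$ onto the set of least squares solutions. We call this result the lifting theorem. Its proof in \cite{DFW} takes the Brown--Walker theorem as given. It then expands the final iterate in powers of $\mbf A$, solves for the first coefficient, establishes $\mbf A^2\mbf A^\dag=\mbf A$, and compares range and null space components.

This note makes two contributions. (i) We prove the lifting theorem in full, together with the case of the Brown--Walker theorem on which it rested (see Theorem \ref{main}). The proof uses only orthogonal projections and the fact that an injective linear map of a finite-dimensional space into itself is surjective. (ii) We deduce that GMRES and the minimum $\mbf A$-residual method RSMAR end at the same vector on singular range-symmetric systems \cite[Theorem 6]{DFW}, and we identify the final iterates of RRGMRES and DGMRES on these systems (see Theorem \ref{others}). These results are known; our contribution is their proof.

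Section 2 fixes notation and recalls the definitions. Section 3 contains the proofs. Section 4 closes with a few remarks.

{\it Other related research}. The closest argument to ours is \cite[Proposition 1]{LMR}. It splits a MINRES Krylov subspace into the line through the residual and its orthogonal complement, and it interprets lifting as the projection onto that complement. We borrow this interpretation. A splitting built from the residual does not show that the residual is a null vector, so a separate convergence theorem is needed to finish along that route. We build the splitting from a null vector, and the convergence theorem becomes a by-product.

The null vector also has a history. Loss of rank of $\mbf A$ on a Krylov subspace is one of the breakdowns analyzed in \cite{BW}. For symmetric $\mbf A$, Lim, Liu, and Roosta \cite[Lemma 13]{LLR} find the null space component of $\mbf b$ in the largest Krylov subspace by examining the coefficients of a linear dependence. Hayami and Sugihara \cite{HS} reprove the Brown--Walker theorem using a null vector of the final Hessenberg matrix, block elimination, and induction. Morikuni and Rozlo\v{z}n\'{\i}k \cite[section 2]{MR} note that every Krylov subspace lies in the sum of $\ran(\mbf A)$ and the line through the least squares residual. None of these results is assumed below.

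\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\perp$ for Euclidean orthogonality, and $\mbf A^\dag$ for the Moore--Penrose inverse. The initial guess $\mbf x_0\in\mbbr^n$ is arbitrary, and $\mbf r_0:=\mbf b-\mbf A\mbf x_0$.

\subsection{Pseudoinverse solution}
A vector $\mbf x$ is a least squares solution of \eqref{lin} exactly when $\mbf b-\mbf A\mbf x\perp\ran(\mbf A)$, and the set of all such solutions is then $\mbf x+\nul(\mbf A)$. The orthogonal projection $\wh{\mbf x}$ of $\mbf x_0$ onto this set is therefore characterized by
\begin{equation}\label{char}
\mbf b-\mbf A\wh{\mbf x}\perp\ran(\mbf A),\qquad \wh{\mbf x}-\mbf x_0\perp\nul(\mbf A).
\end{equation}
These conditions say that $\wh{\mbf x}-\mbf x_0$ is the minimum-norm least squares solution of $\mbf A\mbf d=\mbf r_0$. Hence
$$\wh{\mbf x}=\mbf x_0+\mbf A^\dag\mbf r_0=\mbf A^\dag\mbf b+(\mbf I-\mbf A^\dag\mbf A)\mbf x_0.$$

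\subsection{Range-symmetric matrix}
Every matrix satisfies $\nul(\mbf A)=\ran(\mbf A^\top)^\perp$. Range symmetry thus amounts to
\begin{equation}\label{rs}
\nul(\mbf A)=\ran(\mbf A)^\perp.
\end{equation}

\subsection{Krylov subspaces}
Put $\mcalk_k:=\spa\{\mbf r_0,\mbf A\mbf r_0,\ldots,\mbf A^{k-1}\mbf r_0\}$ and $\mcalk_0:=\{\mbf 0\}$. Suppose that $\mbf r_0\neq\mbf 0$, which is automatic if $\mbf b\notin\ran(\mbf A)$. Let $\ell\geq1$ be the largest integer for which $\mbf r_0,\ldots,\mbf A^{\ell-1}\mbf r_0$ are linearly independent. Then $\mbf A^\ell\mbf r_0\in\mcalk_\ell$, so
\begin{equation}\label{kry}
\mbf A\mcalk_\ell\subseteq\mcalk_\ell,\qquad \mcalk_\ell=\spa\{\mbf r_0\}+\mbf A\mcalk_{\ell-1}.
\end{equation}
In particular, $\ell$ is the maximal dimension of the subspaces $\mcalk_k$. The matrix $\mbf A$ is injective on $\mcalk_{\ell-1}$, because $\mbf A\mbf r_0,\ldots,\mbf A^{\ell-1}\mbf r_0$ are linearly independent.

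\section{GMRES-type methods for range-symmetric linear systems}

\subsection{GMRES and the lifting theorem}
The $k$th GMRES iterate and its residual are
$$\mbf x_k:=\argmin_{\mbf x\in\mbf x_0+\mcalk_k}\|\mbf b-\mbf A\mbf x\|,\qquad \mbf r_k:=\mbf b-\mbf A\mbf x_k.$$
The minimizer is unique for $k\leq\ell-1$, since $\mbf A$ is injective on $\mcalk_{\ell-1}$. If $\mbf b\notin\ran(\mbf A)$, then $\mbf r_{\ell-1}\neq\mbf 0$, and the lifted vector of \cite{DFW} is
\begin{equation}\label{lift}
\wt{\mbf x}_{\ell-1}:=\mbf x_{\ell-1}-\frac{\mbf r_{\ell-1}^\top(\mbf x_{\ell-1}-\mbf x_0)}{\mbf r_{\ell-1}^\top\mbf r_{\ell-1}}\,\mbf r_{\ell-1}.
\end{equation}

\begin{theorem}\label{main}
Let $\ran(\mbf A)=\ran(\mbf A^\top)$ and $\mbf b\notin\ran(\mbf A)$. For every $\mbf x_0$, the iterate $\mbf x_{\ell-1}$ is a least squares solution of \eqref{lin}, and $\wt{\mbf x}_{\ell-1}$ is the orthogonal projection of $\mbf x_0$ onto the set of least squares solutions:
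$$\wt{\mbf x}_{\ell-1}=\mbf A^\dag\mbf b+(\mbf I-\mbf A^\dag\mbf A)\mbf x_0.$$
\end{theorem}

\begin{proof}
The matrix $\mbf A$ maps $\mcalk_\ell$ into itself, but not onto itself, because $\mbf r_0\notin\ran(\mbf A)$. So $\mbf A\mbf w=\mbf 0$ for some nonzero $\mbf w\in\mcalk_\ell$. By \eqref{rs}, $\mbf w$ is orthogonal to $\mcalw:=\mbf A\mcalk_{\ell-1}$, which has codimension at most one in $\mcalk_\ell$ by \eqref{kry}. Hence
$$\mcalk_\ell=\spa\{\mbf w\}\oplus\mcalw\qquad\mbox{(orthogonal sum)}.$$
GMRES minimizes the residual over $\mbf r_0+\mcalw$, so it removes the $\mcalw$-component of $\mbf r_0$ and leaves $\mbf r_{\ell-1}$, a nonzero multiple of $\mbf w$. Consequently \eqref{lift} removes the $\mbf w$-component of $\mbf x_{\ell-1}-\mbf x_0\in\mcalk_\ell$, and this does not change the residual, as $\mbf A\mbf w=\mbf 0$. Thus
$$\mbf b-\mbf A\wt{\mbf x}_{\ell-1}=\mbf r_{\ell-1}\in\nul(\mbf A),\qquad \wt{\mbf x}_{\ell-1}-\mbf x_0\in\mcalw\subseteq\ran(\mbf A).$$
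By \eqref{rs}, the first relation makes $\mbf x_{\ell-1}$ a least squares solution, and the two together are the conditions \eqref{char}.
\end{proof}

The case $\ell=1$ is included: there $\mcalw=\{\mbf 0\}$ and $\wt{\mbf x}_0=\mbf x_0$.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, $\wt{\mbf x}_{\ell-1}=\mbf A^\dag\mbf b$ if and only if $\mbf x_0\in\ran(\mbf A)$.
\end{corollary}

\begin{proof}
The orthogonal projector $\mbf I-\mbf A^\dag\mbf A$ onto $\nul(\mbf A)$ has kernel $\ran(\mbf A)$ by \eqref{rs}.
\end{proof}

\subsection{RSMAR, RRGMRES, and DGMRES}
Three relatives of GMRES arise by changing the objective, the search space, or both. For singular range-symmetric $\mbf A$, the iterates of RSMAR \cite{DFW}, RRGMRES \cite{CLR}, and DGMRES \cite{Sidi} are, respectively,
\begin{align*}
\mbf x_k^\rma&:=\argmin_{\mbf x\in\mbf x_0+\mcalk_k}\|\mbf A(\mbf b-\mbf A\mbf x)\|,\\
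\mbf x_k^\rmr&:=\argmin_{\mbf x\in\mbf x_0+\mbf A\mcalk_k}\|\mbf b-\mbf A\mbf x\|,\\
\mbf x_k^\rmd&:=\argmin_{\mbf x\in\mbf x_0+\mbf A\mcalk_k}\|\mbf A(\mbf b-\mbf A\mbf x)\|.
\end{align*}
In the next theorem, the statements about RSMAR are \cite[Theorem 6]{DFW}. Those about RRGMRES and DGMRES go back to \cite{CLR} and \cite{Sidi}, and the one about GMRES on consistent systems goes back to \cite{BW}.

\begin{theorem}\label{others}
Let $\mbf A$ be singular with $\ran(\mbf A)=\ran(\mbf A^\top)$, let $\mbf r_0\neq\mbf 0$, and let $\wh{\mbf x}=\mbf A^\dag\mbf b+(\mbf I-\mbf A^\dag\mbf A)\mbf x_0$. Each iterate below is the unique solution of its minimization problem.
\begin{itemize}
\item[\rm(i)] If $\mbf b\notin\ran(\mbf A)$, then $\mbf x_{\ell-1}^\rma=\mbf x_{\ell-1}$ and $\mbf x_{\ell-1}^\rmr=\mbf x_{\ell-1}^\rmd=\wh{\mbf x}$.
\item[\rm(ii)] If $\mbf b\in\ran(\mbf A)$, then $\mbf x_\ell=\mbf x_\ell^\rma=\mbf x_\ell^\rmr=\mbf x_\ell^\rmd=\wh{\mbf x}$.
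\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{rs}, $\mbf A(\mbf b-\mbf A\mbf x)$ vanishes exactly at the least squares solutions. These are therefore the global minimizers of both objectives, and any two of them differ by a null vector. So if $\mbf A$ is injective on a subspace $\mcals$ and $\mbf x_0+\mcals$ contains a least squares solution $\mbf y$, then $\mbf y$ is the unique minimizer of either objective over $\mbf x_0+\mcals$. By \eqref{rs} again, $\mbf A$ is injective on every subspace of $\ran(\mbf A)$.

For (i), Theorem \ref{main} and its proof allow us to take $(\mcals,\mbf y)=(\mcalk_{\ell-1},\mbf x_{\ell-1})$ and $(\mcals,\mbf y)=(\mbf A\mcalk_{\ell-1},\wh{\mbf x})$.

For (ii), we have $\mcalk_\ell\subseteq\ran(\mbf A)$. So $\mbf A$ is injective on $\mcalk_\ell$, and $\mbf A\mcalk_\ell=\mcalk_\ell$ by \eqref{kry}. Choose $\mbf d\in\mcalk_\ell$ with $\mbf A\mbf d=\mbf r_0$. Then $\mbf x_0+\mbf d$ satisfies \eqref{char}, and we take $(\mcals,\mbf y)=(\mcalk_\ell,\wh{\mbf x})$.
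\end{proof}

For symmetric $\mbf A$, GMRES and RSMAR solve the same minimization problems as MINRES \cite{PS} and MINARES \cite{MOS}. Part (i) therefore contains \cite[Theorem 8]{DFW}: on inconsistent symmetric systems, these two methods have the same final iterate.

\section{Concluding remarks}
On an inconsistent range-symmetric system, GMRES and lifting act as the two complementary orthogonal projections of a single splitting of $\mcalk_\ell$. Once the splitting is obtained from a null vector, the least squares property and the minimum-distance property can be read off together. No Arnoldi relation, expansion coefficient, or prior convergence result is needed. The argument depends on range symmetry and on exact termination, and it makes no claim about rounding errors.

\end{document}
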